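\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TR}{T^{\mathrm R}}
\newcommand{\TW}{T^{\mathrm W}}
\newcommand{\TC}{T^{\mathrm C}}
\DeclareMathOperator{\med}{median}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtcolorbox{takeaway}[1]{colback=blue!5!white,colframe=black,fonttitle=\bfseries,title=Takeaway #1}

\title{The Price of Gradient-Weighted Baselines in\\ Reinforcement Learning with Verifiable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning with verifiable rewards (RLVR), the scalar baseline of least variance is the average reward weighted by squared score norms. Huang, Sheng and Zheng estimate it from a group of $G$ responses and use it in place of the leave-one-out mean (RLOO). We determine what this replacement can cost, and how much of that cost every method must pay. The weighted estimator has at most $(G-1)^2$ times the variance of RLOO, and this factor is sharp for every $G$, even with binary rewards. The quadratic loss is unavoidable. Any unbiased estimator that beats RLOO by a constant factor on a two-response prompt with success probability $1/G$, as the weighted one does, loses a factor $\Omega(G^2)$ on another prompt. No unbiased estimator dominates RLOO, and as $G\to\infty$ we find the exact trade-off between the variance on each prompt and the worst-case loss. Finally, when squared score norms are at most $\kappa$ times their mean, the loss of the weighted estimator disappears at a sharp threshold $G\sim2\kappa\ln\kappa$. One clipping step moves the threshold to $\kappa\ln\kappa$, which is optimal for real-valued rewards.
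\end{abstract}

\section{Introduction}
Policy-gradient methods for RLVR sample a small group of responses to each prompt and subtract a baseline from their rewards. A standard choice, RLOO~\cite{kool,ahmadian}, uses the mean reward of the other responses. Huang, Sheng and Zheng~\cite{hsz} show that the best scalar baseline for the KL-regularized objective weights each reward by the squared norm of its score. Their algorithm, OBLR-PO, computes this weighted average over the other responses and pairs it with a learning rate governed by the signal-to-noise ratio (SNR).

Their optimality theorem concerns a ratio of two expectations. Their algorithm estimates that ratio from $G-1$ samples, which is seven in their experiments. This leaves two questions. How much can the estimated baseline lose against RLOO? And can a better use of the same rollouts keep the gain without the loss?

We answer both. Define the \emph{price} of an unbiased estimator as the worst-case ratio of its second moment to that of RLOO. This is the factor lost in guaranteed progress per step when each estimator uses its best learning rate. Our lower bounds cover every unbiased function of the sampled scores and rewards, including per-coordinate baselines, matrix baselines and nonlinear rules.

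We prove the following.
\begin{itemize}
\item The price of the weighted estimator is exactly $(G-1)^2$, which is $49$ at $G=8$ (Section~\ref{sec:exact}).
\item For every unbiased estimator, a gain on one prompt forces an explicit loss on another. A constant-factor gain on a hard two-response prompt costs $\Omega(G^2)$, and only RLOO has price at most one (Section~\ref{sec:lower}).
\item For large groups we identify the least variance attainable at a given price, for both binary and real rewards. One estimator attains it on all prompts at once (Section~\ref{sec:frontier}).
\item Clipping the weighted baseline keeps its asymptotic variance and lowers its price to $O(G\ln^2G)$. We also locate the group size above which weighting is asymptotically free (Section~\ref{sec:method}).
\end{itemize}

\section{Related Work}
\paragraph{Variance-Optimal Baselines.}
The weighted formula is classical~\cite{weaver,greensmith}, as is its per-coordinate version~\cite{peters}. Besides~\cite{hsz}, a token-level version has been used for language models~\cite{otb}. Keane and Gao~\cite{keane} show that the exact optimal baseline can be arbitrarily better than the value function, although the two usually perform alike in their experiments. Recent measurements on language models also find a small difference~\cite{obrien}. We study the loss caused by having to estimate the optimal baseline.

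\paragraph{Theory of Leave-One-Out Estimators.}
Richter et al.~\cite{vargrad} give conditions under which the leave-one-out mean is nearly optimal. Zhou et al.~\cite{zhou} treat RLOO as a U-statistic and prove, under their assumptions, asymptotic optimality within a class of baseline methods. Closest to our comparison, Han and Hu~\cite{han} compute the variances of RLOO and of every constant baseline, and find which constants beat RLOO on a given prompt. To our knowledge, no earlier work determines the worst case of the estimated weighted baseline or the trade-off among all unbiased estimators.

\paragraph{Statistical Background.}
That a gain at one distribution can force a loss at another is the idea behind constrained risk inequalities~\cite{brownlow}. Our proofs use H\'ajek's projection~\cite{hajek}, contamination by point masses~\cite{hampel}, and the one-sample case of Hoeffding's description of unbiased estimators of zero~\cite{hoeffding}. The admissibility proof ends with a Bayesian argument of the kind known for the sample mean~\cite{meeden}. Clipping toward a safe estimate follows the limited translation rules of Efron and Morris~\cite{efron}. We prove what we need from each of these.

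\section{Problem Setup}
\subsection{Objective Function}
Fix a prompt and a parameter $\theta\in\RR^d$. As in~\cite{hsz}, the objective is $J(\theta)=\EE_{o\sim\pi_\theta}F(o)-\beta D_{\mathrm{KL}}(\pi_\theta\|\pi_{\mathrm{ref}})$. A response $o$ has a score, a squared score norm and a regularized reward,
\[
u=\nabla_\theta\log\pi_\theta(o),\qquad s=\|u\|^2,\qquad R=F(o)-\beta\log\frac{\pi_\theta(o)}{\pi_{\mathrm{ref}}(o)}.
\]
Then $\EE u=0$ and $g:=\nabla J(\theta)=\EE[Ru]$.

The reward set $\cR$ is $\{0,1\}$ or $\RR$, and results hold for both unless one is named. An \emph{instance} is a finitely supported law $P$ of $x=(u,R)$ on $\RR^d\times\cR$ with $\EE u=0$. Every instance arises at $\theta=0$, with $\beta=0$, from the policy $\pi_\theta(u,R)\propto P(u,R)e^{\langle\theta,u\rangle}$. This policy has bounded scores and a smooth objective.

Write $m=\EE R$, $\sigma^2=\operatorname{Var}R$ and $\bar s=\EE s$. For a $d\times d$ matrix $B$, let $\|B\|$ be its operator norm and let
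\[
v_P(B)=\EE\|(RI-B)u\|^2-\|g\|^2
\]
be the single-sample variance with baseline $B$. We identify a scalar $b$ with $bI$. When $\bar s>0$, the best scalar is $b^*=\EE[sR]/\bar s$~\cite{hsz}.

\subsection{Related Gradient Estimators}
A group consists of independent draws $x_1,\dots,x_G$ from $P$, where $G\ge2$. Throughout, $n=G-1$. A symmetric real function $f$ of $n$ draws defines the estimator
\begin{equation}\label{eq:loo}
T_f=\frac1G\sum_{i=1}^G\bigl(R_i-f((x_j)_{j\ne i})\bigr)u_i .
\end{equation}
RLOO, written $\TR$, and the weighted estimator of~\cite{hsz}, written $\TW$, take $f(x_1,\dots,x_n)$ to be, respectively,
\[
\bar R=\frac1n\sum_{j=1}^nR_j\qquad\text{and}\qquad w=\frac1S\sum_{j=1}^ns_jR_j,\quad\text{where } S=\sum_{j=1}^ns_j .
\]
If $S=0$ we set $w=\bar R$.

\subsection{Assumption and Performance Measure}
\begin{ass}\label{ass}
An estimator $T$ is an $\RR^d$-valued function of $x_1,\dots,x_G$ and of independent randomness whose law does not depend on $P$. It is unbiased: $\EE_PT=g$ on every instance.
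\end{ass}
Let $M_P(T)=\EE\|T\|^2$ and $V_P(T)=M_P(T)-\|g\|^2$. If $J$ is $L$-smooth, the step $\eta T$ increases $J$ in expectation by at least $\eta\|g\|^2-L\eta^2M_P(T)/2$. Optimizing over $\eta$, as in the derivation of the SNR rule in~\cite{hsz}, gives $\|g\|^4/(2LM_P(T))$. We therefore compare second moments.

An instance has \emph{spread at most $\kappa$} if $s\le\kappa\bar s$ almost surely. For $1<\kappa\le\infty$, define the price
\[
\Lambda_\kappa(T)=\inf\{\lambda\ge0:\ M_P(T)\le\lambda M_P(\TR)\text{ for all $P$ of spread at most }\kappa\}.
\]
The case $\kappa=\infty$ imposes no restriction, and we write $\Lambda=\Lambda_\infty$.

For $\lambda\ge1$, the inequality $V_P(T)\le\lambda V_P(\TR)$ implies the same inequality for $M_P$. So a lower bound above one on the price also bounds the worst-case variance ratio. Upper bounds $\lambda\ge1$ on the price extend to an average over $N$ independent prompts, whose second moment is $(1-1/N)\|\EE g\|^2+\EE M_P(T)/N$, with expectations over the prompt.

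A sequence $(T_G)$ has the \emph{oracle property} if $\limsup_G GV_P(T_G)\le v_P(b^*)$ on every instance with $\bar s>0$.

\section{Main Results}\label{sec:main}
\subsection{Variance Analysis of the Weighted Baseline}\label{sec:exact}
We start from an identity that keeps the covariance between different terms of~\eqref{eq:loo}.

\begin{lem}[Second Moment]\label{lem:moment}
The estimator $T_f$ is unbiased. If $b=f(x_1,\dots,x_n)$ and $(u,R)$ is a further independent draw, then
\begin{equation}\label{eq:moment}
GM_P(T_f)=\EE[(R-b)^2s]+n\|g\|^2+nX,\qquad X=\EE\bigl\|\EE[bu_1\mid x_2,\dots,x_n]\bigr\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:rloo}
GV_P(\TR)=v_P(m)+\frac{\sigma^2\bar s+\|g\|^2}{n}.
\end{equation}
\end{lem}
Equation~\eqref{eq:rloo} is the known variance of a sample covariance; see~\cite{han}.

\begin{thm}[Exact Price of Weighting]\label{thm:exact}
For every $G\ge2$ and every instance,
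\[
V_P(\TW)\le(G-1)^2\,V_P(\TR).
\]
Moreover, $\Lambda_\kappa(\TW)\ge(G-1)^2(1-1/\kappa)^{G-2}$. Hence $\Lambda(\TW)=(G-1)^2$.
\end{thm}
The examples have six responses, binary rewards and one parameter. They sit at the unique maximizer of $J$, so the extra noise does not disappear as training converges. At $G=8$, a spread of $20$ already allows a loss of more than $36$. The proofs are in Appendix~\ref{app:exact}.

\subsection{A Lower Bound for All Unbiased Estimators}\label{sec:lower}
The next theorem attaches to any estimator an effective baseline $B$ on each instance. To reduce variance, $B$ must move away from the mean reward. The price limits how far it can move.

\begin{thm}[Gain Forces Loss]\label{thm:lower}
Let $T$ satisfy Assumption~\ref{ass} and have $\Lambda_\kappa(T)<\infty$. For every instance $P$ there is a matrix $B$ such that
\begin{gather}
GV_P(T)\ge v_P(B),\label{eq:gain}\\
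(1-1/\kappa)^{n-1}\|rI-B\|^2\le\Lambda_\kappa(T)\Bigl((r-m)^2+\frac{\sigma^2}{n}\Bigr)\quad\text{for all }r\in\cR.\label{eq:loss}
\end{gather}
\end{thm}
To see why, add to $P$ responses with reward $r$ and a large score. When such a response is alone in its group, the other draws look like a sample from $P$. Unbiasedness then forces the estimator to treat it, on average, with the baseline that it uses on $P$.

Let $P_p$ be the two-response softmax prompt: $R\sim\mathrm{Bernoulli}(p)$ and $u=(R-p)e_1$.

\begin{thm}[Quadratic Price on Hard Prompts]\label{thm:hard}
Let $G\ge3$, $P=P_{1/G}$ and $0\le\gamma<1$. Every unbiased estimator with $V_P(T)\le\gamma V_P(\TR)$ satisfies
\[
\Lambda(T)\ge\tfrac12(1-\sqrt\gamma)^2(G-1)^2 .
\]
On these prompts, $V_P(\TW)/V_P(\TR)\to2/e$ as $G\to\infty$.
\end{thm}
Thus no estimator with the same gain on hard prompts improves on the price of $\TW$ by more than a constant factor. At price one, no gain is possible at all.

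\begin{thm}[Admissibility of RLOO]\label{thm:rigid}
If $T$ is unbiased and $V_P(T)\le V_P(\TR)$ on every instance, then $T=\TR$ almost surely on every instance.
\end{thm}

\begin{takeaway}{1}
Score norms cannot improve RLOO on all prompts. The quadratic worst case of the weighted baseline is the cost of its gain on hard prompts.
\end{takeaway}
The proofs are in Appendix~\ref{app:lower}.

\subsection{The Optimal Trade-off}\label{sec:frontier}
For a fixed prompt and large groups, Theorem~\ref{thm:lower} is exact, constants included. The scale of the price depends on the reward set.
\begin{itemize}
\item For $\cR=\{0,1\}$ and $\lambda>1$, say that $(T_G)$ has \emph{budget} $\lambda$ if $\limsup\Lambda(T_G)\le\lambda$. Put
\[
\cB_P(\lambda)=\{B:\ \|B\|\le\sqrt\lambda\,m,\ \ \|I-B\|\le\sqrt\lambda\,(1-m)\}.
\]
\item For $\cR=\RR$ and $\lambda\ge0$, say that $(T_G)$ has budget $\lambda$ if $\limsup\Lambda(T_G)/G\le\lambda$. Put
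\[
\cB_P(\lambda)=\{B:\ \|B-mI\|\le\sqrt\lambda\,\sigma\}.
\]
\end{itemize}

\begin{thm}[Exact Frontier]\label{thm:frontier}
Every sequence of unbiased estimators with budget $\lambda$ satisfies, on every instance,
\[
\liminf_{G\to\infty}GV_P(T_G)\ge\min_{B\in\cB_P(\lambda)}v_P(B).
\]
There is a sequence with budget $\lambda$ for which $GV_P(T_G)$ converges to this minimum on every instance.
\end{thm}
For $P_p$ with $0<p<1/2$ we have $b^*=1-p$ and $v_P(b^*)=0$. The binary and real frontiers are, respectively,
\[
p(1-p)\bigl(1-p-\sqrt\lambda\,p\bigr)_+^2\qquad\text{and}\qquad p(1-p)\bigl(1-2p-\sqrt{\lambda p(1-p)}\bigr)_+^2 .
\]
For any $\lambda$, both are positive when $p$ is small. The lower bound also holds along subsequences. So the oracle property forces $\Lambda(T_G)\to\infty$ for binary rewards and $\Lambda(T_G)/G\to\infty$ for real rewards.

\begin{takeaway}{2}
With real rewards, moving the baseline up to $z$ standard deviations from the mean costs a factor $(z^2+o(1))G$. At price $o(G)$, no fixed prompt gains anything to first order.
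\end{takeaway}
The proof is in Appendix~\ref{app:frontier}.

\section{Methodology}\label{sec:method}
\subsection{The Clipped Baseline}
The frontier suggests keeping the baseline near the mean reward. For $z\ge0$, let $\TC$ be the estimator~\eqref{eq:loo} with
\begin{equation}\label{eq:clip}
f(x_1,\dots,x_n)=\med\{\bar R-za,\ w,\ \bar R+za\},\qquad a=\frac1n\sum_{j=1}^n|R_j-\bar R| .
\end{equation}
This changes one line of OBLR-PO and needs no further gradients. We use the mean absolute deviation because it is $(2/n)$-Lipschitz in each reward, which controls the cross term in~\eqref{eq:moment}.

\begin{thm}[Clipping Guarantee]\label{thm:clip}
For all $G\ge2$ and $z\ge0$,
\[
\Lambda(\TC)\le(1+z\sqrt n)^2+\Bigl(\sqrt n+\frac{1+2z}{\sqrt n}\Bigr)^2 .
\]
With $z=\ln G$, the estimator has the oracle property and price $O(G\ln^2G)$.
\end{thm}
By Theorem~\ref{thm:hard}, this estimator necessarily gives up the constant-factor gain at success probability $1/G$.

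\subsection{The Critical Group Size}
When the spread is bounded, a large enough group rarely contains an isolated large score. The next theorem says how large the group must be.

\begin{thm}[Sharp Thresholds]\label{thm:threshold}
Let $\kappa\to\infty$ and $G/(\kappa\ln\kappa)\to c\in(0,\infty)$. Take $z=\ln G$.
\begin{enumerate}
\item[(i)] $\Lambda_\kappa(\TW)=G^{2-c+o(1)}$ if $c<2$, and $\Lambda_\kappa(\TW)\to1$ if $c>2$.
\item[(ii)] $\Lambda_\kappa(\TC)\le G^{1-c+o(1)}$ if $c<1$, and $\Lambda_\kappa(\TC)\to1$ if $c>1$.
\item[(iii)] Let $\cR=\RR$. Suppose that unbiased estimators satisfy $\limsup V_P(T_G)/V_P(\TR)<1$ on one fixed instance with $v_P(m)>0$. Then $\Lambda_\kappa(T_G)\ge G^{1-c-o(1)}$.
\end{enumerate}
\end{thm}
So for real rewards, clipping attains both the best threshold and the best exponent below it. The proofs are in Appendix~\ref{app:method}.

\section{Conclusion and Limitation}
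We found the exact worst-case loss of the gradient-weighted leave-one-out baseline, and showed that its order is forced by its gain on hard prompts. We also found the asymptotically optimal trade-off among unbiased estimators and the group size at which the loss vanishes. These worst-case statements are consistent with the population theorem and the experiments of~\cite{hsz}. We ran no experiments.

The results have three limitations. First, the lower bounds do not cover biased estimators, or estimators that also use response probabilities or earlier rollouts on the same prompt. Second, Theorem~\ref{thm:lower} uses instances with no common bound on the scores. For estimators that scale linearly with the scores, as $\TR$, $\TW$ and $\TC$ do, these instances can be rescaled to $s\le1$. Third, the attainment in Theorem~\ref{thm:frontier} is for fixed $P$ and $d$, and its matrix-valued estimator is not meant for large models.

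\appendix
\section{Proofs for Section~\ref{sec:main}}
In both appendices we write
\[
A=\EE[(R-m)^2s]=v_P(m)+\|g\|^2,\qquad H=A+\frac{\sigma^2\bar s}{n}.
\]
In this notation, \eqref{eq:rloo} is equivalent to
\begin{equation}\label{eq:rlooM}
GM_P(\TR)=H+(n+1/n)\|g\|^2 .
\end{equation}

\subsection{Proofs for Section~\ref{sec:exact}}\label{app:exact}
\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Each baseline is independent of the centered score that it multiplies, so $T_f$ is unbiased. In $G^2M_P(T_f)$, each of the $G$ diagonal terms equals $\EE[(R-b)^2s]$. For the $Gn$ other terms, condition on $x_3,\dots,x_G$ and put $h(x)=f(x,x_3,\dots,x_G)$. By independence and $\EE u=0$, the conditional expectation of
\[
(R_1-h(x_2))(R_2-h(x_1))\langle u_1,u_2\rangle
\]
is $\|g\|^2+\|\EE_x[h(x)u]\|^2$. This gives~\eqref{eq:moment}. For $b=\bar R$, the diagonal term is $H$ and $X=\|g\|^2/n^2$, which gives~\eqref{eq:rlooM}.
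\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} The two estimators coincide when $n=1$, so let $n\ge2$. Both are unchanged by a shift of the rewards, so assume $m=0$. Put $v=v_P(0)$ and $\alpha=\EE w$. Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:W}
GV_P(\TW)=v-2\alpha\,\EE[Rs]+\bar s\,\EE w^2+nX .
\end{equation}
We bound the last three terms. By convexity, $w^2S\le\sum_js_jR_j^2$. Jensen's inequality and symmetry then give
\begin{equation}\label{eq:cross}
X\le\EE[w^2s_1]=\tfrac1n\EE[w^2S]\le A=v+\|g\|^2 .
\end{equation}
Next write $w=\sum_j\omega_jR_j$, with nonnegative weights that sum to one. The numbers $1-\omega_j$ are nonnegative and sum to $n-1$. Hence
\[
n\sigma^2-\EE w^2\ge\EE\sum_j(1-\omega_j)R_j^2\ge\frac{\bigl(\EE\sum_j(1-\omega_j)R_j\bigr)^2}{n-1}=\frac{\alpha^2}{n-1}.
\]
Finally, $\EE[Rs]=\EE\langle Ru-g,u\rangle$, so
\[
2|\alpha\,\EE[Rs]|\le2|\alpha|\sqrt{v\bar s}\le\frac{\alpha^2\bar s}{n-1}+(n-1)v .
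\]
When these bounds are inserted in~\eqref{eq:W}, the terms in $\alpha^2$ cancel:
\[
GV_P(\TW)\le2nv+n(\sigma^2\bar s+\|g\|^2).
\]
Since $2n\le n^2$, equation~\eqref{eq:rloo} shows that the right side is at most $n^2GV_P(\TR)$.

\emph{Lower bound.} Fix $\kappa<\infty$, put $\delta=1/\kappa$, and let $\varepsilon>0$ be small. Use one coordinate and the following instance, in which the two signs are equally likely:
\[
\begin{array}{c|ccc}
\text{probability}&1-\delta-\varepsilon&\varepsilon&\delta\\\hline
R&0&1&0\\
u&\pm\varepsilon^2&\pm\varepsilon&\pm1
\end{array}
\]
Here $s\le1$ and $\bar s\ge\delta$, so the spread is at most $\kappa$. Also $g=0$, $m=\varepsilon$ and $A\le\varepsilon^2+\varepsilon^3$. Thus $GM_P(\TR)=\varepsilon\delta/n+O(\varepsilon^2)$.

With probability $n\varepsilon(1-\delta-\varepsilon)^{n-1}$, one of $n$ draws comes from the middle column and the others from the first. On this event, $w\ge1/(1+n\varepsilon^2)$. Keeping only the last column's contribution to the first term of~\eqref{eq:moment}, we get
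\[
GM_P(\TW)\ge\delta\,\EE w^2\ge\frac{\delta n\varepsilon(1-\delta-\varepsilon)^{n-1}}{(1+n\varepsilon^2)^2}.
\]
Letting $\varepsilon\to0$ gives $\Lambda_\kappa(\TW)\ge n^2(1-\delta)^{n-1}$. Letting $\kappa\to\infty$ gives $\Lambda(\TW)\ge n^2$.

It remains to check the claim that $\theta=0$ maximizes $J$. The odds of success at $\theta$ are
\[
\frac{\varepsilon\cosh(\varepsilon\theta)}{(1-\delta-\varepsilon)\cosh(\varepsilon^2\theta)+\delta\cosh\theta}\le\frac{\varepsilon}{1-\varepsilon}\cdot\frac{1+\varepsilon^2(\cosh\theta-1)}{1+\delta(\cosh\theta-1)} .
\]
If $\varepsilon^2<\delta$ and $\theta\ne0$, this is strictly below the odds at zero.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}\label{app:lower}
Let $\bar T$ be the average of $T$ over its auxiliary randomness and over all orderings of the group. It is defined at every sample, because every sample has positive probability under some instance. It is unbiased, and as a conditional expectation it satisfies
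\begin{equation}\label{eq:RB}
M_P(T)=M_P(\bar T)+\EE\|T-\bar T\|^2 .
\end{equation}

\begin{lem}[Centered Functions]\label{lem:linear}
If $\psi:\RR^d\times\cR\to\RR^d$ has mean zero under every instance, then $\psi(u,r)=Ku$ for a matrix $K$ that does not depend on $r$.
\end{lem}
\begin{proof}
Equal masses at $(u,r)$ and $(-u,r')$ give $\psi(u,r)=-\psi(-u,r')$. So $\psi$ does not depend on $r$ and is odd. Equal masses at $u$, $u'$ and $-u-u'$ show that it is additive. For $t>0$, masses $1/(1+t)$ at $tu$ and $t/(1+t)$ at $-u$ give $\psi(tu)=t\psi(u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By~\eqref{eq:RB}, we may assume that $T$ is deterministic and symmetric.

\emph{The effective baseline.} For every $x\in\RR^d\times\cR$, whether or not it lies in the support of $P$, put $\varphi(x)=\EE_PT(x,x_2,\dots,x_G)$. Let $Q$ be any instance, with gradient $g_Q$. Under the instance $(1-t)P+tQ$, the mean of $T$ is a polynomial in $t$, and it equals $(1-t)g+tg_Q$. Differentiating at $t=0$ gives $G(\EE_Q\varphi-g)=g_Q-g$. So $G(\varphi(u,r)-g)-(ru-g)$ has mean zero under every $Q$. By Lemma~\ref{lem:linear}, there is a matrix $B$ with
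\begin{equation}\label{eq:phi}
\varphi(u,r)=g+\frac{(rI-B)u-g}{G}\qquad\text{for all }(u,r)\in\RR^d\times\cR .
\end{equation}

\emph{Proof of~\eqref{eq:gain}.} Under $P$, the vectors $\varphi(x_i)-g=\EE[T\mid x_i]-g$ are independent and centered. The difference between $T-g$ and their sum is orthogonal to each of them. Hence $V_P(T)\ge G\,\EE\|\varphi-g\|^2=v_P(B)/G$.

\emph{Proof of~\eqref{eq:loss}.} Let $\kappa<\infty$ and $\delta=1/\kappa$. Fix $r\in\cR$ and a unit vector $e$. Let $Q_t$ draw from $P$ with probability $1-\delta$, and otherwise return $(\pm te,r)$ with a fair sign. For large $t$, its largest squared score norm is $t^2$ and the mean is at least $\delta t^2$. So its spread is at most $\kappa$.

With probability $G\delta(1-\delta)^n$, exactly one draw in the group comes from the new component. Condition on its position and sign, and apply Jensen's inequality and~\eqref{eq:phi}:
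\[
GM_{Q_t}(T)\ge G^2\delta(1-\delta)^n\,\frac{\|\varphi(te,r)\|^2+\|\varphi(-te,r)\|^2}{2}\ge\delta(1-\delta)^nt^2\|(rI-B)e\|^2 .
\]
Under $Q_t$, the gradient is $(1-\delta)g$ and the mean reward is $(1-\delta)m+\delta r$. The reward variance is $(1-\delta)(\sigma^2+\delta(r-m)^2)$. So as $t\to\infty$, equation~\eqref{eq:rlooM} gives
\[
GM_{Q_t}(\TR)=\delta(1-\delta)t^2\Bigl[\Bigl(1-\delta+\frac\delta n\Bigr)(r-m)^2+\frac{\sigma^2}{n}\Bigr]+O(1).
\]
Insert both displays in $M_{Q_t}(T)\le\Lambda_\kappa(T)M_{Q_t}(\TR)$, divide by $t^2$, and let $t\to\infty$. Using $1-\delta+\delta/n\le1$ and maximizing over $e$ gives~\eqref{eq:loss}. The matrix $B$ does not depend on $\kappa$, and $\Lambda_\kappa\le\Lambda$, so the case $\kappa=\infty$ follows by a limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Under $P_p$, the two values of $(RI-B)u$ differ by $(1-p)e_1-Be_1$. Therefore
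\[
v_P(B)=p(1-p)\|(1-p)e_1-Be_1\|^2,\qquad\sigma^2=\bar s=\|g\|=p(1-p).
\]
For $p=1/G\le1/3$ we have $(1-p)/n=p$. So~\eqref{eq:rloo} gives
\begin{equation}\label{eq:hardR}
GV_P(\TR)=p(1-p)\bigl[(1-2p)^2+2p^2\bigr]\le p(1-p)^3 .
\end{equation}
We may assume $\Lambda(T)<\infty$. The hypothesis and~\eqref{eq:gain} give $\|(1-p)e_1-Be_1\|\le\sqrt\gamma(1-p)$, so $\|B\|\ge(1-\sqrt\gamma)n/G$. Taking $r=0$ in~\eqref{eq:loss} gives $\|B\|^2\le2\Lambda(T)/G^2$. Together these prove the lower bound.

Now let $k$ be the number of successes in the group. Then $\TW=0$ for $k\in\{0,G\}$. Otherwise, the only nonzero coordinate of $G\TW$ is
\[
\frac nG\cdot\frac{k(G-k)}{(k-1)n^2+G-k}+\frac{G-k}{G}\cdot\frac{kn^2}{kn^2+G-k-1}.
\]
The first term is $n/G$ for $k=1$ and at most $2/n$ for $k\ge2$. The second lies in $[0,1]$ and tends to one for fixed $k$. So the coordinate stays in $[0,2]$, and tends to $0$, $2$ and $1$ for $k=0$, $k=1$ and fixed $k\ge2$, respectively. Since $k$ converges in law to $\mathrm{Poisson}(1)$, the limit has mean one and variance $2/e$. Thus $G^2V_P(\TW)\to2/e$, while $G^2V_P(\TR)\to1$ by~\eqref{eq:hardR}.
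\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $Z=\bar T-\TR$. It is symmetric and has mean zero under every instance. By the hypothesis and~\eqref{eq:RB},
\begin{equation}\label{eq:dom}
\EE\|Z\|^2+2\EE\langle Z,\TR\rangle\le0\qquad\text{on every instance.}
\end{equation}
The mean of $Z$ is also zero when the $x_i$ are drawn independently from different instances $Q_i$. Indeed, its mean under $\sum_it_iQ_i$ is a homogeneous polynomial in $t$ that vanishes on the simplex. So its coefficient of $t_1\cdots t_G$, which is $G!$ times the mean in question, is zero.

Fix a finite set $\cR_0\subseteq\cR$ and a finitely supported centered law $\nu$ for $u$ with $\bar s>0$. Let $\mathbf r=(r_2,\dots,r_G)\in\cR_0^n$, and draw $u_2,\dots,u_G$ independently from $\nu$. By the previous paragraph and Lemma~\ref{lem:linear},
\[
\EE Z\bigl((u,r),(u_2,r_2),\dots,(u_G,r_G)\bigr)=K(\mathbf r)u
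\]
for a matrix $K(\mathbf r)$. Put $y(\mathbf r)=\EE_\nu\langle u,K(\mathbf r)u\rangle$, and let $\bar r$ be the average of the entries of $\mathbf r$.

Consider a product instance $\nu\times\rho$, where $\rho$ is a law on $\cR_0$ with mean $m_\rho$. Let $\mathbf r\sim\rho^n$. Symmetry gives the identity below, and the Jensen and Cauchy--Schwarz inequalities give the bound:
\[
\EE\langle Z,\TR\rangle=\EE[(m_\rho-\bar r)y(\mathbf r)],\qquad
\EE\|Z\|^2\ge\EE\|K(\mathbf r)u\|^2\ge\frac{\EE y(\mathbf r)^2}{\bar s}.
\]
Now draw $\rho$ from the Dirichlet law with all parameters $\varepsilon$. The posterior mean of $m_\rho$ given $\mathbf r$ is
\[
\frac{n\bar r+\varepsilon\sum_{r\in\cR_0}r}{n+\varepsilon|\cR_0|}=\bar r+O(\varepsilon).
\]
Averaging~\eqref{eq:dom} over $\rho$ therefore gives, with $C$ independent of $\varepsilon$,
\[
\sum_{\mathbf r\in\cR_0^n}\PP_\varepsilon(\mathbf r)\Bigl(\frac{y(\mathbf r)^2}{\bar s}-C\varepsilon|y(\mathbf r)|\Bigr)\le0 .
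\]
Every marginal probability $\PP_\varepsilon(\mathbf r)$ is positive, and $y$ does not depend on $\varepsilon$. For small $\varepsilon$, every summand with $y(\mathbf r)\ne0$ would be positive. Hence $y\equiv0$.

The inner product in~\eqref{eq:dom} thus vanishes, so $Z=0$ almost surely on each such product instance. Every sample has positive probability under one of them, so $\bar T=\TR$ everywhere. Finally, \eqref{eq:RB} and the hypothesis give $T=\bar T$ almost surely.
\end{proof}

\subsection{Proofs for Section~\ref{sec:frontier}}\label{app:frontier}
\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Lower bound.} Let $B_G$ be the matrix of Theorem~\ref{thm:lower}, with $\kappa=\infty$. Apply~\eqref{eq:loss} with $r=0,1$ in the binary case and with $r=m$ in the real case. It shows that $B_G$ is eventually bounded and that all its limit points lie in $\cB_P(\lambda)$. The bound follows from~\eqref{eq:gain} and the continuity of $v_P$.

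\emph{Construction.} For large $G$, use the first $k=\lceil\sqrt G\rceil$ draws as a pilot sample. In the binary case, let $j$ be its number of successes and put
\[
\hat\cB=\Bigl\{B:\ \|B\|^2\le\lambda\frac{j(j-1)}{k(k-1)},\ \ \|I-B\|^2\le\lambda\frac{(k-j)(k-j-1)}{k(k-1)}\Bigr\}.
\]
The two radii are at least $\sqrt\lambda\,\frac{j-1}{k-1}$ and $\sqrt\lambda\,\frac{k-j-1}{k-1}$. Their sum is at least one for large $k$, so $\hat\cB$ contains a scalar. In the real case, put $\hat\cB=\{B:\|B-\hat mI\|\le\sqrt\lambda\,\hat\sigma\}$, where $\hat m$ and $\hat\sigma^2$ are the empirical mean and variance of the pilot rewards.

Let $\hat B$ minimize $k^{-1}\sum_{i\le k}\|(R_iI-B)u_i\|^2$ over $\hat\cB$, with ties broken by least Frobenius norm. Define
\[
T_G=\frac1{G-k}\sum_{i>k}(R_iI-\hat B)u_i .
\]
This is unbiased given the pilot, so $V_P(T_G)=\EE v_P(\hat B)/(G-k)$.

\emph{Price.} Put $\ell=\lambda$ in the binary case and $\ell=1+n(\sqrt\lambda+k^{-1/2})^2$ in the real case. We claim that on every instance,
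\[
\EE\|rI-\hat B\|^2\le\ell\bigl((r-m)^2+\sigma^2/n\bigr)\qquad\text{for all }r\in\cR .
\]
The binary claim follows from $\EE[j(j-1)]=k(k-1)m^2$ and the same identity for failures. In the real case, Minkowski's inequality bounds the square root of the left side by $|r-m|+(k^{-1/2}+\sqrt\lambda)\sigma$, and Cauchy--Schwarz gives the claim.

The claim implies $\EE v_P(\hat B)\le\ell H-\|g\|^2$. Since $\ell\ge1$, equation~\eqref{eq:rlooM} yields
\[
M_P(T_G)\le\frac{\ell H}{G-k}+\frac nG\|g\|^2\le\frac{\ell G}{G-k}M_P(\TR).
\]
So the sequence has budget $\lambda$.

\emph{Convergence.} Fix $P$ and take the pilots from one infinite sample. Almost surely, $\hat\cB\to\cB_P(\lambda)$ in Hausdorff distance. For real rewards, this holds because the center and radius converge. For binary rewards with $0<m<1$, both radii converge and $mI$ satisfies both limiting constraints strictly. So any fixed contraction toward $mI$ eventually maps each set into the other. For $m\in\{0,1\}$, both sets equal $\{mI\}$.

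The sets $\hat\cB$ lie in one deterministic bounded set, on which the empirical objective converges uniformly to $v_P+\|g\|^2$. Hence $v_P(\hat B)$ converges almost surely to the stated minimum. Bounded convergence and $k/G\to0$ finish the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:method}}\label{app:method}
We treat $\TW$ and $\TC$ together. Let $b$ be $w$ or the clipped value~\eqref{eq:clip}. In both cases $b$ lies between $\bar R$ and $w$. Put $(\zeta,\tau)=(n,0)$ for $\TW$ and $(\zeta,\tau)=(z^2,1+2z)$ for $\TC$.

Assume $\bar s>0$, since otherwise the estimators vanish, and shift the rewards so that $m=0$. Both $(w-\bar R)^2$ and $na^2$ are at most $\sum_j(R_j-\bar R)^2$. Hence
\begin{equation}\label{eq:zeta}
(b-\bar R)^2\le\frac\zeta n\sum_{j=1}^nR_j^2 .
\end{equation}

\paragraph{The diagonal term.}
Let $A^*=\EE[(R-b^*)^2s]\le A$. The first term of~\eqref{eq:moment} is $D=A^*+\bar s\,\EE(b-b^*)^2$, and it equals $H$ when $b=\bar R$. By Minkowski's inequality,
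\begin{equation}\label{eq:D}
|b-b^*|\le|\bar R-b^*|+\Delta\quad\text{implies}\quad\sqrt D\le\sqrt H+\sqrt{\bar s\,\EE\Delta^2}.
\end{equation}

\paragraph{The cross term.}
Let $w'$ be any function of $x_2,\dots,x_n$, and put $Y=\EE[\,|w-w'|\,\|u_1\|\mid x_2,\dots,x_n]$. Then
\begin{equation}\label{eq:X}
\sqrt X\le\sqrt{\EE Y^2}+\frac{\tau\sqrt A}{n}.
\end{equation}
To prove this, put $b'=w'$ for $\TW$. For $\TC$, put $b'=\med\{\bar R'-za',w',\bar R'+za'\}$, where $\bar R'$ and $a'$ are computed with $R_1$ replaced by zero. We have $|\bar R-\bar R'|=|R_1|/n$ and $|a-a'|\le2|R_1|/n$. The median is $1$-Lipschitz in the maximum norm, so in both cases $|b-b'|\le|w-w'|+\tau|R_1|/n$. Since $b'$ does not depend on $x_1$, we may replace $b$ by $b-b'$ in the definition of $X$. Now~\eqref{eq:X} follows from $\EE[|R|\,\|u\|]\le\sqrt A$.

\begin{lem}[Bounded Spread]\label{lem:spread}
Let $n\ge4$, and let $P$ have spread at most $\kappa<\infty$. Put
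\[
\mu=\frac n\kappa,\qquad q=\inf_{h>0}\exp\Bigl(2h-(1-e^{-h})\frac{n-1}{\kappa}\Bigr).
\]
For an absolute constant $C$,
\[
D\le\Bigl(1+\sqrt{C/\mu+\zeta nq}\Bigr)^2H,\qquad nX\le\Bigl(\sqrt{C/\mu+nq}+\frac{\tau}{\sqrt n}\Bigr)^2A .
\]
\end{lem}
\begin{proof}
The value of $C$ may change from line to line. Rescale the scores so that $\bar s=1/\kappa=\mu/n$. Then $s\le1$. Let $S_k$ denote a sum of $k$ independent copies of $s$. From $e^{-hs}\le1-(1-e^{-h})s$ and Markov's inequality, we get $\PP(S_{n-1}<2)\le q$. For $k\ge n-2$ we have $\EE S_k\ge\mu/2$. The Chernoff bound $\PP(S_k\le\EE S_k/2)\le e^{-\EE S_k/8}$ then gives
\begin{equation}\label{eq:chernoff}
\PP(S_k<\mu/4)\le e^{-\mu/16},\qquad\EE[\max(S_k,1)^{-i}]\le C\mu^{-i}\quad(i=2,3).
\end{equation}
Below we repeatedly use that $x_j$ is independent of $S-s_j$.

\emph{Bound on $D$.} Because $b$ lies between $\bar R$ and $w$, we can apply~\eqref{eq:D} with
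\[
\Delta=|w-b^*|\,\one\{S\ge1\}+|b-\bar R|\,\one\{S<1\}.
\]
For $S>0$ we have $w-b^*=S^{-1}\sum_js_j(R_j-b^*)$. The summands are independent and centered, with second moment at most $A^*$. So the event $S\ge\mu/4$ contributes at most $16nA/\mu^2$ to $\EE(w-b^*)^2$. On the event $1\le S<\mu/4$, convexity gives
\[
(w-b^*)^2\le\sum_js_j(R_j-b^*)^2\,\one\{S-s_j<\mu/4\},
\]
and the right side has mean at most $nAe^{-\mu/16}$. By~\eqref{eq:zeta},
\[
\EE[(b-\bar R)^2;\,S<1]\le\frac\zeta n\sum_j\EE[R_j^2;\,S-s_j<2]\le\zeta\sigma^2q .
\]
Multiply these three bounds by $\bar s=\mu/n$, and use $A\le H$ and $\sigma^2\bar s\le nH$. This gives $\bar s\,\EE\Delta^2\le(C/\mu+\zeta nq)H$, as required.

\emph{Bound on $X$.} Let $W=S-s_1$. Take $w'=W^{-1}\sum_{j\ge2}s_jR_j$ if $W\ge1$, and $w'=0$ otherwise. On $W\ge1$ we have $w-w'=s_1(R_1-w')/S$. Since $s\le1$,
\[
Y\le\frac{\EE[s^{3/2}|R|]+|w'|\,\EE s^{3/2}}{W}\le\frac{\sqrt{A\bar s}+|w'|\bar s}{W}.
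\]
Also $w'^2\le W^{-1}\sum_{j\ge2}s_jR_j^2$ and $W\ge\max(W-s_j,1)$ on this event. Therefore~\eqref{eq:chernoff} gives
\[
n\,\EE[Y^2;\,W\ge1]\le2nA\bar s\cdot\frac{C}{\mu^2}+2n\bar s^2\cdot nA\cdot\frac{C}{\mu^3}=\frac{4CA}{\mu}.
\]
On $W<1$ we have $S<2$. By Jensen's inequality and symmetry,
\[
n\,\EE[Y^2;\,W<1]\le n\,\EE[w^2s_1;\,S<2]=\EE[w^2S;\,S<2]\le\sum_j\EE[s_jR_j^2;\,S-s_j<2]\le nAq .
\]
Insert the last two bounds in~\eqref{eq:X}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Use~\eqref{eq:D} with $\Delta=|b-\bar R|$. By~\eqref{eq:zeta}, $\bar s\,\EE\Delta^2\le z^2\sigma^2\bar s\le z^2nH$, so $D\le(1+z\sqrt n)^2H$. Use~\eqref{eq:X} with $w'=0$. As in~\eqref{eq:cross}, $\EE Y^2\le\EE[w^2s_1]\le A$, so $nX\le(\sqrt n+\tau/\sqrt n)^2A$. Comparing~\eqref{eq:moment} with~\eqref{eq:rlooM} proves the bound on the price.

For the oracle property, fix $P$ and let $z=\ln G$. Lemma~\ref{lem:moment} gives
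\[
GV_P(\TC)=v_P(b^*)+\bar s\,\EE(b-b^*)^2+nX .
\]
The instance has a fixed finite spread, so Lemma~\ref{lem:spread} gives $nX\to0$. If $\sigma=0$, then $b=b^*$. Otherwise, almost surely $w\to b^*$ and $za\to\infty$, so $b\to b^*$. Since $b$ stays within the range of the rewards, $\EE(b-b^*)^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
In this regime $\mu=(c+o(1))\ln G$, and $(1-1/\kappa)^{n-1}=G^{-c+o(1)}$. Taking $h$ fixed but arbitrarily large shows that $q\le G^{-c+o(1)}$. Lemma~\ref{lem:spread}, with~\eqref{eq:moment} and~\eqref{eq:rlooM}, bounds the price of either estimator by
\[
\Bigl(1+\sqrt{C/\mu+\zeta nq}\Bigr)^2+\Bigl(\sqrt{C/\mu+nq}+\frac{\tau}{\sqrt n}\Bigr)^2 .
\]
We have $\zeta nq\le G^{2-c+o(1)}$ for $\TW$ and $\zeta nq\le G^{1-c+o(1)}$ for $\TC$. Also $\zeta\ge1$ and $\tau/\sqrt n\to0$. This proves the upper bounds in (i) and (ii). Both prices are at least one, because both estimators equal $\TR$ when $s$ is constant. The lower bound for $c<2$ in (i) comes from Theorem~\ref{thm:exact}.

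For (iii), note that $v_P(m)>0$ implies $\sigma>0$ and $\bar s>0$. Consider any large $G$ with $\Lambda_\kappa(T_G)<\infty$, and let $B$ be the matrix of Theorem~\ref{thm:lower}. Since $GV_P(\TR)\to v_P(m)$, inequality~\eqref{eq:gain} gives $v_P(B)\le\gamma v_P(m)$ for a fixed $\gamma<1$. By Minkowski's inequality, $\sqrt{v_P(m)}\le\sqrt{v_P(B)}+\|B-mI\|\sqrt{\bar s}$. Taking $r=m$ in~\eqref{eq:loss} now yields
\[
\Lambda_\kappa(T_G)\ge n(1-1/\kappa)^{n-1}\,\frac{(1-\sqrt\gamma)^2v_P(m)}{\sigma^2\bar s}=G^{1-c+o(1)}.\qedhere
\]
\end{proof}

\end{document}
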